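# Beyond Priorities: A Complexity Trichotomy for Selection Policies in Trust Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a trust network, users derive their beliefs about a data item from other users, and trust may be cyclic. Gatterbauer and Suciu showed that *possible* and *certain* beliefs can be computed in PTIME when every user settles conflicts by a fixed priority. Conflicts are also commonly settled by votes, medians, or other rules that inspect the values.

We classify all deterministic rules that *select one of the values on offer*. For every finite language of polynomial-time selection rules that includes priority, over any finite or infinite domain, one of three cases holds. Either both problems are in PTIME, or certain beliefs are in PTIME while possible beliefs are NP-complete, or the two problems are coNP-complete and NP-complete, respectively. Two algebraic laws separate the cases, and one algorithm solves all tractable ones. Assuming P ≠ NP, a problem is tractable exactly when cloning users never changes its answers.

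Under the same assumption, three explicit classifications follow. Among rules that treat three or more values symmetrically, only priority is tractable. Among comparison-based rules on the rationals, certain beliefs are tractable exactly for generalized medians. For a single binary selection operator used alongside priority, possible beliefs are tractable exactly when the operator is associative.

## 1. INTRODUCTION

The members of a community database rarely verify each value themselves. They import values from colleagues, who import them from others, and these dependencies form cycles. Gatterbauer and Suciu [10] gave such networks a declarative meaning. In a *stable solution*, every user follows her trust mappings and every value has a *lineage* leading back to someone who asserted it. A belief is *possible* if it holds in some stable solution, and *certain* if it holds in all of them. A network can have exponentially many stable solutions, yet their algorithm finds both kinds of belief in quadratic time.

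That algorithm is built around one way of settling a conflict: follow the parent with the highest priority. Data fusion offers many others, such as taking the most frequent, the largest, or the middle value [2]. These interact with cycles in new ways.

**Example 1.1 (Median).** *Two laboratories date an artifact at 2000 and 4000 years. Both values spread through a group of mutually trusting curators, including $y$ and $z$. Dana takes the median of $y$, $z$, and a third laboratory's value of 3000. She obtains 3000 only if $y$ and $z$ disagree. Her possible beliefs therefore depend on how the two curators are correlated. Her certain beliefs do not: the two unanimous outcomes already leave her uncertain.*

**Example 1.2 (Voting).** *Let $\mathrm{vote}(a_1,a_2,a_3)$ return the majority value, or $a_1$ if all three differ. For distinct values $c,d,e$, three voting users can compute*

$$p(y,z)=\mathrm{vote}\big(c,\ \mathrm{vote}(e,z,c),\ \mathrm{vote}(e,y,d)\big).$$

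*Here $p(c,c)=p(d,d)=c$, but $p(c,d)=e$. Now even certainty depends on correlation.*

Which ways of settling conflicts remain tractable under cyclic trust, and why? Gatterbauer and Suciu met this question when one of their three paradigms for constraints turned out to be tractable and the other two hard. They observed that only the tractable merge operator is associative, and left the underlying reason open [10, Sect. 3.3].

We answer the question for all deterministic *selection policies*, which are the functions that return one of their arguments. The two examples above turn out to show the only obstacles. If disagreement can never produce a value that neither consensus produces, then possible beliefs are tractable. If disagreement can never disturb a value that both consensuses produce, then certain beliefs are tractable. Both conditions concern *acyclic* expressions in two variables. Our main work is to show that they control arbitrary *cyclic* networks with lineage.

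The constraint paradigms of [10] merge sets of beliefs and are not selection policies, so our theorem does not cover them. It includes the polynomial-time solvability of the basic binary model of [10], and it determines the role of associativity among selection policies.

Our contributions are the following:

- We extend trust networks to arbitrary selection policies and state the trichotomy (Sect. 2).
- We prove all hardness claims by one reduction (Sect. 3).
- We give one algorithm for all tractable cases, and characterize these cases by invariance under cloning (Sect. 4).
- We make the classification explicit for symmetric policies, comparison-based policies, and binary merge operators (Sect. 5 and Fig. 1).

| Policies allowed besides priority | Certain | Possible |
|---|---|---|
| one associative selection operator, such as max | PTIME | PTIME |
| median, or both min and max, on $\mathbb Q$ | PTIME | NP-complete |
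| the vote of Example 1.2, on at least three values | coNP-complete | NP-complete |

**Figure 1:** One instance of each case of the trichotomy.

## 2. CONFLICT RESOLUTION WITH POLICIES

We consider one data item at a time. Its values come from a domain $D$, which may be infinite, and are encoded as strings.

**Definition 2.1 (Policy).** *A policy is a function $f:D^k\to D$, with $k\ge1$, such that $f(a_1,\dots,a_k)\in\{a_1,\dots,a_k\}$ for all arguments. The priority policy is $\pi(a,b)=a$. A language $\Gamma$ is a finite set of polynomial-time computable policies that contains $\pi$.*

**Definition 2.2 (Network).** *A $\Gamma$-network has a finite set $U$ of users. A root $r$ has an explicit belief $b_0(r)\in D$. Every other user $x$ has a policy $f_x\in\Gamma$ and a matching list of parents $x_1,\dots,x_k$, not necessarily distinct. Edges go from parents to children. Every user is reachable from a root.*

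For an assignment $b:U\to D$, write $f_x[b]=f_x(b(x_1),\dots,b(x_k))$.

**Definition 2.3 (Stable solution).** *An assignment $b$ that agrees with $b_0$ on the roots is stable if:*

1. *$b(x)=f_x[b]$ for every non-root $x$; and*
2. *every user $x$ has a lineage, meaning a path from a root to $x$ on which all users hold $b(x)$.*

A stable solution uses only values from the set $V$ of explicit beliefs. For $\Gamma=\{\pi\}$, these are the stable solutions of the binary networks without ties in [10]. The second parent of a priority user does not affect her value, but it can supply her lineage.

Ties are expressed by the following version of the oscillator of [10].

**Example 2.4 (Chooser).** *A chooser over users $l_1,\dots,l_s$ consists of new priority users $o_1,\dots,o_s$, where $o_i$ has parents $(o_{i+1},l_i)$ and $o_{s+1}=o_1$. Condition 1 says that all $o_i$ agree. Their lineage must enter through some $l_i$, and any $l_i$ can supply it. We refer to the chooser by the user $o_1$.*

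### 2.1 Problem Statements

Let $\mathsf{poss}(x)$ be the set of values of $x$ in stable solutions. For a fixed language $\Gamma$, both of our problems take as input a network, a user $x$, and a value $v$:

- $\mathrm{POSS}(\Gamma)$: is $v\in\mathsf{poss}(x)$?
- $\mathrm{CERT}(\Gamma)$: is $\mathsf{poss}(x)\subseteq\{v\}$?

An assignment $U\to V$ can be checked for stability in polynomial time. The problems are therefore in NP and coNP, respectively.

### 2.2 The Trichotomy

An *expression* is built from variables, constants in $D$, and policies in $\Gamma$. Its value is always one of its constants or the value of one of its variables.

**Definition 2.5 (Convex / extremal).** *$\Gamma$ is convex if, for all expressions $p(y,z)$ and all $c,d\in D$,*

$$p(c,c)=p(d,d)\quad\Longrightarrow\quad p(c,d)=p(c,c).$$

*$\Gamma$ is extremal if, for all such $p,c,d$,*

$$p(c,d)\in\{p(c,c),\,p(d,d)\}.$$

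Every extremal language is convex. So is every language whose policies are monotone for a common linear order, because $p(c,d)$ then lies between $p(c,c)$ and $p(d,d)$.

**Theorem 2.6 (Trichotomy).** *Let $\Gamma$ be a language over any domain.*

1. *If $\Gamma$ is extremal, then $\mathrm{CERT}(\Gamma)$ and $\mathrm{POSS}(\Gamma)$ are in PTIME.*
2. *If $\Gamma$ is convex but not extremal, then $\mathrm{CERT}(\Gamma)$ is in PTIME and $\mathrm{POSS}(\Gamma)$ is NP-complete.*
3. *If $\Gamma$ is not convex, then $\mathrm{CERT}(\Gamma)$ is coNP-complete and $\mathrm{POSS}(\Gamma)$ is NP-complete.*

*In the first two cases, every network has a stable solution.*

The theorem follows from Theorems 3.2 and 4.1 below.

## 3. THE HARD CASES

We reduce from SET SPLITTING, which is NP-complete [9, problem SP4]. Its input consists of sets $T_1,\dots,T_m\subseteq X$, each with at least two elements. It asks for a two-coloring of $X$ under which every $T_j$ contains both colors.

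**Lemma 3.1 (Disagreement).** *Fix values $c\ne d$. From a SET SPLITTING instance one can construct, in polynomial time, a $\{\pi\}$-network with explicit beliefs $c,d$ and users $y,z$ such that:*

1. *if the instance is splittable, some stable solution has $b(y)=c$ and $b(z)=d$;*
2. *otherwise, every stable solution has $b(y)=b(z)$.*

**Proof.** Let layer $L_0$ consist of two roots, holding $c$ and $d$. For $1\le j\le m$, let $L_j=\{u_{j,e}:e\in T_j\}$. Create separate choosers over $L_m$ for $y$, for $z$, and for each $e\in X$. Call the last ones $x_e$. Each $u_{j,e}$ is a priority user. Its first parent is $x_e$, and its second parent is its own chooser over $L_{j-1}$.

Suppose $\chi:X\to\{c,d\}$ splits every set. Give the value $\chi(e)$ to $x_e$, to each $u_{j,e}$, and to the chooser of $u_{j,e}$. Give $c$ to $y$ and $d$ to $z$. Condition 1 of Definition 2.3 holds. Every layer contains both values, so lineages exist by induction on the layers.

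Conversely, suppose a stable solution has $b(y)\ne b(z)$. Assign stage $2j$ to $L_j$, and stage $2j+1$ to all choosers over $L_j$. An edge increases the stage by at most one. Hence the lineages of $y$ and $z$ both meet every layer, and every layer contains both values. Since $b(u_{j,e})=b(x_e)$, the coloring $e\mapsto b(x_e)$ splits every $T_j$. □

**Theorem 3.2 (Hardness).** *If $\Gamma$ is not extremal, then $\mathrm{POSS}(\Gamma)$ is NP-hard. If $\Gamma$ is not convex, then $\mathrm{CERT}(\Gamma)$ is coNP-hard.*

**Proof.** Fix $p,c,d$ violating the law in question, so that $c\neq d$. Attach $p(y,z)$ to the network of Lemma 3.1, with one root for each constant and one user for each application of a policy. Let $x$ be the output user.

The attached part is acyclic and has no edges back into the original network. Each new non-root takes the value of a parent and inherits that parent's lineage. Stable solutions before and after the attachment therefore correspond one-to-one, with $b(x)=p(b(y),b(z))$.

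If $p(c,d)\notin\{p(c,c),p(d,d)\}$, then $p(c,d)$ is possible at $x$ exactly when the instance is splittable. If $p(c,c)=p(d,d)\ne p(c,d)$, then $p(c,c)$ is certain at $x$ exactly when it is not. □

Unless P = NP, Lemma 3.1 contradicts the polynomial bound for *pairs* of possible values in [10, Prop. 2.13]. The proof of that proposition uses network flow to find disjoint paths between two prescribed pairs of endpoints, a problem that is NP-complete in directed graphs [8]. The resolution algorithm of [10] for single users is not affected.

## 4. THE TRACTABLE CASES

### 4.1 An Algorithm for Convex Languages

Algorithm 1 maintains a set $F$ of candidate facts $(x,v)$. Each round keeps the facts that can be traced to a root, where the other parents of each user may take any of their candidate values. It ignores all correlations between parents.

---

**Algorithm 1:** Candidate Algorithm

**Input:** a network with users $U$ and explicit beliefs $V$
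**Output:** $\mathsf{cand}(x)$ for each $x\in U$

1. Set $F\leftarrow U\times V$.
2. Set $G\leftarrow\{(r,b_0(r)):r\text{ is a root}\}$.
3. Close $G$ under the following rule. Let $x$ have parents $x_1,\dots,x_k$, and let $(x_j,a_j)\in F$ for all $j$. If $f_x(a_1,\dots,a_k)=a_i$ and $(x_i,a_i)\in G$ for some $i$, add $(x,a_i)$ to $G$.
4. If $G\ne F$, set $F\leftarrow G$ and return to Step 2.
5. Output $\mathsf{cand}(x)=\{v:(x,v)\in F\}$.

---

**Theorem 4.1 (Candidate Algorithm).** *Let $n=|U|$, and let $k$ be the largest arity in $\Gamma$. Algorithm 1 uses $O(n^2|V|^{k+1})$ steps, counting a policy evaluation as one step.*

1. *If $\Gamma$ is convex, then a stable solution exists, and $v$ is certain at $x$ iff $\mathsf{cand}(x)=\{v\}$.*
2. *If $\Gamma$ is extremal, then $\mathsf{poss}(x)=\mathsf{cand}(x)$.*

**Example 4.2 (Median continued).** *In Example 1.1, suppose $y$ and $z$ belong to a single chooser over the two laboratories. The algorithm gives Dana the candidates $\{2000,3000,4000\}$, although 3000 is impossible. It still reports correctly that she has no certain belief.*

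The proof has three parts. Convexity yields a partial order for each pair of values. These orders let us repair an assignment after a local change. Finally, repairs let us merge copies of a user one pair at a time, which restores the correlations that the algorithm ignores.

### 4.2 From Convexity to Orders

For $c,d\in D$, define

$$R_{cd}=\{(p(c),p(d)):p\text{ is an expression in one variable}\}.$$

We view $R_{cd}$ as a directed graph on $D$. It records the changes that can result when an input moves from $c$ to $d$. It contains $(c,d)$ and all loops, its reverse is $R_{dc}$, and every one-variable expression maps its edges to edges.

Write $u\le_{cd}w$ if $w$ is reachable from $u$ in $R_{cd}$. Changing one argument at a time shows that every policy in $\Gamma$ is monotone for $\le_{cd}$.

Two consecutive edges of $R_{cd}$ may come from unrelated expressions. The next lemma combines them into one.

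**Lemma 4.3 (Splicing).** *Let $(v,w),(w,u)\in R_{cd}$, with $v\ne w$ and $u\ne w$. There are expressions $h(t)$ and $s(y,z)$ such that $h(t)=w$ iff $t=w$, and*

$$s(c,c)=h(v),\qquad s(c,d)=w,\qquad s(d,d)=h(u).$$

**Proof.** Since $v\ne w$, we have $c\ne d$. The statement is unchanged if we exchange $c$ with $d$, $v$ with $u$, and the two variables of $s$. We may therefore assume $d\ne w$. Choose expressions $p,q$ with

$$p(c)=v,\quad p(d)=w,\qquad q(c)=w,\quad q(d)=u.$$

Replace every occurrence of the constant $w$ in $p(y)$ by a new variable $t$, obtaining $P(y,t)$. Put $g(t)=P(d,t)$. Let $K$ consist of $d$ and the constants of $P$. Then $g(w)=w$, $w\notin K$, and $g(t)\in K\cup\{t\}$ for all $t$. Thus $g(t)=w$ iff $t=w$.

Every orbit of $g$ is either constant or stays in $K$ after its first step. It becomes periodic within $|K|$ steps, with period at most $|K|$. For $m=(|K|+1)!$, the iterates of $g$ therefore satisfy $g^{2m-1}=g^{m-1}$. Define

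$$h=g^{m-1},\qquad s(y,z)=h\big(P(z,\,h(q(y)))\big).$$

Then $h(t)=w$ iff $t=w$, and

$$
\begin{aligned}
s(c,c)&=h(P(c,w))=h(v),\\
s(c,d)&=h(P(d,w))=w,\\
s(d,d)&=h(g(h(u)))=g^{2m-1}(u)=h(u).\qquad\square
\end{aligned}
$$

**Lemma 4.4 (Order Lemma).**

1. *$\Gamma$ is convex iff every $\le_{cd}$ is a partial order.*
2. *$\Gamma$ is extremal iff no $R_{cd}$ has two consecutive edges that are both non-loops.*

**Proof.** For any $p$, the values $p(c,c),p(c,d),p(d,d)$ form a walk in $R_{cd}$. This proves both "if" directions. The other direction of (2) follows from Lemma 4.3, since $h(v)\ne w$ and $h(u)\ne w$.

Now let $\Gamma$ be convex, and suppose $R_{cd}$ has a closed walk visiting at least two values. Take a shortest one. It is a simple cycle of length $\ell\ge2$. Apply Lemma 4.3 to consecutive edges $(v,w),(w,u)$ on it.

If $h(v)=h(u)$, convexity gives $w=s(c,d)=h(v)$, which is false. So $h(v)\ne h(u)$. The expression $s(y,y)$ gives an edge from $h(v)$ to $h(u)$. The other $\ell-2$ edges of the cycle are mapped by $h$ to a walk from $h(u)$ back to $h(v)$. We have found a closed walk of length $\ell-1$ visiting two values, a contradiction. □

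For finite $D$, the graph $R_{cd}$ is obtained by closing $(c,d)$ and the loops under the policies, applied coordinatewise. Thus the case of Theorem 2.6 that applies to $\Gamma$ can be found in time polynomial in the size of the policy tables.

### 4.3 Repairing and Merging Solutions

Call $b:U\to V$ a *$(c,d)$-subsolution* if it agrees with $b_0$ on the roots and, for every non-root $x$:

- $b(x)\le_{cd}f_x[b]$; and
- some path from a root to $x$ has all its values $\ge_{cd}b(x)$.

**Lemma 4.5 (Lifting Lemma).** *Let $\Gamma$ be convex. Then every network has a stable solution. Moreover, for every $(c,d)$-subsolution $b$ there is a stable solution $b^+$ with $b(x)\le_{cd}b^+(x)$ for all $x$.*

Monotone iteration alone would satisfy the equations but could leave values without lineage. Appendix A.1 removes such values by an induction on the set of available values.

**Definition 4.6 (Cloning).** *A network $N'$ is a cloning of $N$ if there is a surjection $\varphi$ from its users to those of $N$ that preserves roots, explicit beliefs and policies, and maps the $i$-th parent of each non-root $x'$ to the $i$-th parent of $\varphi(x')$. We call $x'$ a clone of $\varphi(x')$.*

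A path to $\varphi(x')$ in $N$ lifts backwards to a path to $x'$ in $N'$. Consequently, if $b$ is stable in $N$, then $b\circ\varphi$ is stable in $N'$. A cloning may also have further solutions, in which clones disagree.

Call $Q\subseteq D$ an *interval* if, for all $c,d$, the conditions $u\le_{cd}w\le_{cd}u'$ and $u,u'\in Q$ imply $w\in Q$. By Lemma 4.4, singletons are intervals when $\Gamma$ is convex, and all sets are intervals when $\Gamma$ is extremal.

**Lemma 4.7 (Merging Lemma).** *Let $\Gamma$ be convex, let $Q$ be an interval, and let $N'$ be a cloning of $N$. If $\mathsf{poss}(x)\subseteq Q$ in $N$, then $\mathsf{poss}(x')\subseteq Q$ in $N'$ for every clone $x'$ of $x$.*

**Proof.** We may assume that $x'$ is the only clone of $x$. Otherwise, add a priority user with parents $(x,x)$ to $N$ and one with parents $(x',x')$ to $N'$, and consider these users instead.

We use induction on the size of $N'$. If $\varphi$ is bijective, the networks are isomorphic. Otherwise, let $y\ne y'$ be clones of the same user. Neither is $x'$. Form $N_1$ by deleting $y$ and substituting $y'$ wherever $y$ was a parent. Form $N_2$ with the roles exchanged. Both are smaller clonings of $N$; their users are reachable from roots because paths lift. By induction, $\mathsf{poss}(x')\subseteq Q$ in both.

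Let $b$ be stable in $N'$, and put $c=b(y)$ and $d=b(y')$. Take all lineages to be simple paths.

*Case $c=d$.* One of $y,y'$ has a lineage avoiding the other, say $y'$. Any lineage through $y$ can be rerouted through $y'$. Hence the restriction of $b$ is stable in $N_1$, and $b(x')\in Q$.

*Case $c\ne d$.* We claim that $b$ restricts to a $(c,d)$-subsolution of $N_1$. Arguments of policies change only from $c$ to $d$, so the required inequalities hold. A lineage avoiding $y$ survives. A lineage through $y$ has value $c$, and we replace its part up to $y$ by a lineage of $y'$. That lineage avoids $y$, and its value is $d\ge_{cd}c$. This proves the claim.

Symmetrically, $b$ restricts to a $(d,c)$-subsolution of $N_2$. Lemma 4.5 gives stable solutions $b^+$ of $N_1$ and $b^-$ of $N_2$ with

$$b^-(x')\le_{cd}b(x')\le_{cd}b^+(x').$$

The outer values lie in $Q$, and hence so does $b(x')$. □

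**Proof of Theorem 4.1.** The set $G$ computed in a round is a monotone function of $F$. So $F$ decreases, and there are at most $n|V|+1$ rounds. Each round is a reachability computation on a graph of facts with $O(n|V|^k)$ edges. This gives the time bound.

Let $b$ be stable. If $F$ contains every fact $(x,b(x))$, then so does $G$, by induction along lineages. Therefore $\mathsf{poss}(x)\subseteq\mathsf{cand}(x)$. For convex $\Gamma$, these sets are nonempty by Lemma 4.5.

Now build a network whose users are the facts in the final set $F$. Its roots are the facts $(r,b_0(r))$, with beliefs $b_0(r)$. Every other fact $(x,v)$ entered $G$ in the last round through some tuple $a_1,\dots,a_k$ and index $i$. Give this fact the policy $f_x$ and the parents $(x_1,a_1),\dots,(x_k,a_k)$.

The assignment $(x,v)\mapsto v$ satisfies the equations. It has lineages, because the $i$-th parent has the same value and entered $G$ earlier. The map $(x,v)\mapsto x$ makes this network a cloning of the input. Lemma 4.7 now gives, for every interval $Q$,

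$$\mathsf{poss}(x)\subseteq Q\iff\mathsf{cand}(x)\subseteq Q.$$

Take $Q=\{v\}$ for part (1), and $Q=\mathsf{poss}(x)$ for part (2). □

### 4.4 Discussion

The proof identifies a semantic reason for tractability, and this reason is also necessary.

**Corollary 4.8 (Cloning invariance).** *$\Gamma$ is convex iff clones always have the same certain beliefs as their originals. It is extremal iff clones always have the same possible beliefs as their originals.*

**Proof.** The forward directions follow from Lemma 4.7 and the remark after Definition 4.6. For the converses, take a violating $p,c,d$. Let $N$ compute $p(y,y)$, where $y$ is a chooser over roots holding $c$ and $d$. Its possible outputs are $p(c,c)$ and $p(d,d)$. Duplicating the chooser gives a cloning that computes $p(y,y')$, where $p(c,d)$ is also possible. □

Thus, unless P = NP, each problem is tractable precisely when its answer is insensitive to whether two users consult one source or separate copies of it.

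## 5. THREE FAMILIES OF POLICIES

We now describe the tractable languages explicitly in three settings. The proofs are in Appendices A.2 and A.3.

### 5.1 Generic Policies

A policy is *generic* if it commutes with every permutation of $D$. Such a policy treats values as uninterpreted names. Plurality voting with ties broken by the order of the parents is an example. A *projection* always returns the argument in one fixed position, which amounts to giving that parent top priority.

**Theorem 5.1 (Only priority).** *Let $|D|\ge3$, and let all policies in $\Gamma$ be generic. If they are all projections, then $\Gamma$ is extremal. Otherwise $\Gamma$ is not convex, so $\mathrm{CERT}(\Gamma)$ is coNP-complete and $\mathrm{POSS}(\Gamma)$ is NP-complete.*

Hence the model of [10] cannot be extended by any other generic selection policy without becoming hard.

### 5.2 Comparison-Based Policies

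A policy on $\mathbb Q$ is *comparison-based* if it commutes with every increasing bijection of $\mathbb Q$. A *generalized median* is a policy of the form

$$f(a_1,\dots,a_k)=\max_{I\in W}\ \min_{i\in I}a_i,$$

where $W$ is a nonempty family of nonempty subsets of $\{1,\dots,k\}$. These are the constant-free members of Moulin's family of strategy-proof voting rules [15].

**Theorem 5.2 (Only medians).** *Let $D=\mathbb Q$, and let all policies in $\Gamma$ be comparison-based.*

1. *$\Gamma$ is convex iff every policy is a generalized median.*
2. *$\Gamma$ is extremal iff either every policy is the maximum of a fixed subset of its arguments, or every policy is the minimum of a fixed subset of its arguments.*

### 5.3 Binary Merge Operators

**Theorem 5.3 (Associativity).** *Let $*$ be a binary policy on any domain, and let $\Gamma=\{\pi,*\}$. Then $\Gamma$ is extremal iff $*$ is associative. Consequently, $\mathrm{POSS}(\Gamma)$ is in PTIME if $*$ is associative, and is NP-complete otherwise.*

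### 5.4 Discussion

Theorem 5.3 shows that the observation about associativity in [10] gives the exact criterion for possible beliefs under one selection operator. The criterion does not extend to certain beliefs or to several operators.

For certain beliefs, associativity is not necessary. On $\{0,1,2\}$, let $a*b=a$, except that $1*0=0$. This operator is monotone, so certain beliefs are in PTIME. Yet $(1*2)*0=0$ while $1*(2*0)=1$.

For several operators, associativity is not sufficient. Both min and max are associative, but together they make possible beliefs NP-complete, by Theorem 5.2. Cloning invariance accounts for all of these cases.

## 6. RELATED WORK

The closest work is that of Gatterbauer and Suciu [10], which builds on the trust policies of Orchestra [17]. The notions of stable solution, lineage and oscillator are theirs. Their Forward Lemma establishes the existence of stable solutions for priorities by flooding strongly connected components. Flooding does not apply to policies that inspect values, and the Lifting Lemma takes its place here. Peer data exchange with trust [1] and prioritized repairing [16] use different semantics. In the vocabulary of data fusion, our policies are deterministic *deciding* strategies, as opposed to *mediating* strategies that create new values [2].

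Kosub [12] classified the existence of fixed points in Boolean networks by the permitted local functions. That setting has two values and no lineage condition. Majority and median rules on directed graphs have also been studied as opinion dynamics [5, 14], where the central questions concern convergence from an initial state.

Selection policies are known in algebra as *conservative* or *quasitrivial* operations. In Bulatov's dichotomy [4] they are symmetries of the constraints, whereas here they define the equations themselves.

Several of our tools have familiar origins. Iterating an expression until it stabilizes, as in Lemma 4.3, is a standard device of tame congruence theory [11]. Clonings are surjective graph fibrations [3]. Algorithm 1 combines local propagation, as used in constraint satisfaction [7], with a nested fixpoint like that of the well-founded semantics [18]. Theorem 5.3 uses the known structure of associative quasitrivial operations [6]. The last steps of Theorems 5.1 and 5.2 are the classical winning-coalition argument of social choice and the threshold description of order-invariant functions [13].

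## 7. CONCLUSIONS

We have determined the complexity of possible and certain beliefs for every finite language of polynomial-time deterministic selection policies that includes priority. Two laws in two variables divide these languages into three classes. Unless P = NP, whenever either problem is tractable, it is solved by one algorithm that ignores correlations between users. Certain beliefs are then tractable for strictly more languages than possible beliefs, and the median lies in the gap.

Policies that create new values, abstain, return sets of beliefs, or are themselves nondeterministic lie outside this classification. The Splicing and Lifting Lemmas both use selection, so extending the classification to those policies will need further ideas.

## REFERENCES

[1] L. Bertossi and L. Bravo. Consistency and trust in peer data exchange systems. *Theory and Practice of Logic Programming*, 17(2), 2017.

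[2] J. Bleiholder and F. Naumann. Data fusion. *ACM Computing Surveys*, 41(1), 2008.

[3] P. Boldi and S. Vigna. Fibrations of graphs. *Discrete Mathematics*, 243, 2002.

[4] A. Bulatov. Complexity of conservative constraint satisfaction problems. *ACM Transactions on Computational Logic*, 12(4), 2011.

[5] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini. Convergence of opinion diffusion is PSPACE-complete. In *AAAI*, 2020.

[6] M. Couceiro, J. Devillet, and J.-L. Marichal. Quasitrivial semigroups: characterizations and enumerations. *Semigroup Forum*, 98, 2019. arXiv:1709.09162.

[7] T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, 28(1), 1998.

[8] S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10, 1980.

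[9] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] W. Gatterbauer and D. Suciu. Data conflict resolution using trust mappings. In *SIGMOD*, 2010. Full version: arXiv:1012.3320.

[11] D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. AMS, 1988.

[12] S. Kosub. Dichotomy results for fixed-point existence problems for Boolean dynamical systems. *Mathematics in Computer Science*, 1(3), 2008.

[13] J.-L. Marichal. On order invariant synthesizing functions. *Journal of Mathematical Psychology*, 46(6), 2002.

[14] W. Mei, J. Hendrickx, G. Chen, F. Bullo, and F. Dörfler. Convergence, consensus and dissensus in the weighted-median opinion dynamics. arXiv:2212.08808.

[15] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35, 1980.

[16] S. Staworko, J. Chomicki, and J. Marcinkowski. Prioritized repairing and consistent query answering in relational databases. *Annals of Mathematics and Artificial Intelligence*, 64, 2012.

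[17] N. Taylor and Z. Ives. Reconciling while tolerating disagreement in collaborative data sharing. In *SIGMOD*, 2006.

[18] A. Van Gelder. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences*, 47(1), 1993.

# APPENDIX

## A. PROOFS

### A.1 The Lifting Lemma

We prove a stronger statement, in which non-roots are confined to a finite set $J\subseteq D$. Roots may hold values outside $J$.

A *$J$-assignment* agrees with $b_0$ on the roots and takes values in $J$ elsewhere. The set $J$ is *closed* for a network if $f_x[b]\in J$ for every $J$-assignment $b$ and every non-root $x$.

Fix $c,d$. A *witness path* for $x$ is a path from a root to $x$ whose values all lie in $J$ and are $\ge_{cd}b(x)$. A root with belief in $J$ is its own witness path. A *$(c,d)$-subsolution in $J$* is a $J$-assignment in which every non-root $x$ satisfies $b(x)\le_{cd}f_x[b]$ and has a witness path.

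**Lemma A.1 (Relative lifting).** *Let $\Gamma$ be convex, and let $J$ be finite and closed for a network $N$.*

1. *Every $(c,d)$-subsolution in $J$ lies below a stable $J$-assignment, pointwise in $\le_{cd}$.*
2. *If every non-root is reachable from a root with belief in $J$, then a stable $J$-assignment exists.*

The set $V$ is closed because policies select. Taking $J=V$ therefore gives Lemma 4.5.

**Proof.** Adding projections to $\Gamma$ does not change the functions defined by expressions. We assume that $\Gamma$ contains all projections of the arities that occur in it.

We use induction on $|J|$, for all networks and all pairs $c,d$ at once. If $J=\emptyset$, either hypothesis forces all users to be roots, and there is nothing to prove. For nonempty $J$, we derive (1) from (2) for smaller sets, and then derive (2) from (1).

*Part (1).* Write $\le$ for $\le_{cd}$, which is a partial order by Lemma 4.4. Among the finitely many subsolutions in $J$ above the given one, choose a maximal $b$.

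First suppose that $b(x)<f_x[b]$ for some $x$. Then $f_x[b]=b(z)$ for a parent $z$, and $b(z)\in J$. Raise the value of $x$ to $b(z)$. All required inequalities persist by monotonicity, and the witness paths of other users remain valid. A witness path for $z$ extends to one for $x$. This contradicts maximality, so $b$ satisfies all equations.

Next suppose that some user has no lineage. Let $t$ be her value, and let $S$ be the set of all users with value $t$ and no lineage. Then $S$ contains no root, so $t\in J$. No user outside $S$ with value $t$ has a child in $S$, since her lineage would extend to that child. Put

$$J'=\{a\in J:a>t\},$$

so that $|J'|<|J|$.

Form a network $N_S$ whose non-roots are the users of $S$, with their policies and parents unchanged. Each of their parents $z\notin S$ becomes a root with belief $b(z)$. None of these beliefs is $t$. We check the hypotheses of (2) for $N_S$ and $J'$.

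- *Reachability.* For $x\in S$, consider the last user outside $S$ on a witness path for $x$. She is a root of $N_S$. Her value lies in $J$, is at least $t$, and differs from $t$. It therefore lies in $J'$.
- *Closure.* Take a $J'$-assignment of $N_S$ and extend it by $b$ outside $S$. The result is a $J$-assignment $b'\ge b$ of $N$. For $x\in S$, the value $f_x[b']$ lies in $J$ and is at least $f_x[b]=t$. It differs from $t$, because no parent of $x$ holds $t$ under $b'$. Hence it lies in $J'$.

By induction, $N_S$ has a stable $J'$-assignment. Its extension $b'$ is strictly above $b$. We show that $b'$ is a subsolution in $J$, which contradicts maximality.

Users outside $S$ keep their inequalities by monotonicity, and they keep their witness paths. Each $x\in S$ satisfies its equation. Its lineage in $N_S$ starts at some $z\notin S$ with $b(z)=b'(x)\in J$. Prefixing this lineage with a witness path for $z$ gives a witness path for $x$.

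Thus every user has a lineage under $b$, and $b$ is stable.

*Part (2).* Choose a directed forest that covers all non-roots and whose trees start at roots with beliefs in $J$. Keep all parent lists, but temporarily replace each policy by the projection onto the user's parent in the forest. Giving every user the belief at the root of her tree yields a stable $J$-assignment.

Now restore the original policies one at a time. The set $J$ is closed for every intermediate network. Suppose $b$ is a stable $J$-assignment just before we restore $f_x$. Put $c=b(x)$ and $d=f_x[b]$. After the change, all other equations still hold, $c\le_{cd}d$, and every lineage of a non-root is a witness path. So $b$ is a $(c,d)$-subsolution in $J$, and part (1) gives a stable $J$-assignment for the new network. After the last change, we have one for $N$. □

Different steps of part (2) use different orders. The proof needs no single order that serves all pairs of values.

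### A.2 Generic and Comparison-Based Policies

Write $(c,d)\Rightarrow(u,w)$ if $(u,w)\in R_{cd}$. This relation is transitive, and it is preserved by reversing both pairs.

In the generic case, call the permutations of $D$ *symmetries*. In the comparison-based case, use this name for the increasing bijections of $\mathbb Q$. Symmetries preserve $\Rightarrow$, since we can apply them to the constants of an expression.

**Lemma A.2 (Identifying values).** *Let $\Gamma$ be convex and let $f\in\Gamma$. If all policies are generic, then $f$ commutes with every map $D\to D$. If all policies are comparison-based, then $f$ commutes with every nondecreasing map $\mathbb Q\to\mathbb Q$.*

**Proof.** Fix a tuple of arguments. On its entries, any such map is a sequence of identifications of two values, followed by a symmetry. In the ordered case, each identification concerns values $c<d$ with no entry between them. It suffices to treat one identification, which sends $d$ to $c$.

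Let $p(y,z)$ be $f$ applied to the tuple, with $y$ in place of $c$ and $z$ in place of $d$. Some symmetry sends $c$ to $d$ and fixes all entries other than $c,d$. It sends $p(c,c)$ to $p(d,d)$.

If $p(c,c)$ is one of these other entries, then $p(d,d)=p(c,c)$. Convexity gives $p(c,d)=p(c,c)$, as required.

Otherwise $p(c,c)=c$ and $p(d,d)=d$, and we must show that $p(c,d)\in\{c,d\}$. Suppose instead that $p(c,d)=u$ is another entry. Then

$$(c,d)\Rightarrow(c,u)\qquad\text{and}\qquad(c,d)\Rightarrow(u,d).\tag{1}$$

*Generic case.* By symmetry, (1) holds for every triple of distinct values. Applied to $(c,u,d)$, it gives $(c,u)\Rightarrow(d,u)$. Thus $R_{cd}$ contains both $(u,d)$ and $(d,u)$, contradicting Lemma 4.4.

*Ordered case.* The entry $u$ lies outside $[c,d]$. By reversing the order and exchanging $c,d$ if necessary, assume $c<d<u$. Then (1) holds for every increasing triple. Choose $u'>u$. The triple $c<u<u'$ gives $(c,u)\Rightarrow(u',u)$. The triple $d<u<u'$ gives $(d,u)\Rightarrow(u',u)$, and hence $(u,d)\Rightarrow(u,u')$. By (1), $R_{cd}$ contains both $(u',u)$ and $(u,u')$, again contradicting Lemma 4.4. □

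For a convex language and two values named $0$ and $1$, the restriction of each policy to $\{0,1\}$ is monotone. Otherwise $(0,1)\Rightarrow(1,0)$, contradicting Lemma 4.4. Let $W$ be the family of sets $I$ of positions such that $f$ returns $1$ when exactly the positions in $I$ hold $1$ and the others hold $0$. Then $W$ is closed under supersets, contains $\{1,\dots,k\}$, and does not contain $\emptyset$.

**Proof of Theorem 5.1.** If all policies are projections, every expression equals a variable or a constant, so $\Gamma$ is extremal.

Conversely, let $\Gamma$ be convex and $f\in\Gamma$. Apply Lemma A.2 to the indicator function of a value $v$. It gives

$$f(a_1,\dots,a_k)=v\iff\{i:a_i=v\}\in W.$$

Since $|D|\ge3$, every partition of the positions into three possibly empty parts has exactly one part in $W$. Take a minimal $I\in W$. Its complement is not in $W$. If $|I|\ge2$, splitting $I$ into two nonempty parts gives a partition with no part in $W$. Hence $I=\{i\}$ for some $i$. Since $W$ is closed under supersets, $f$ always returns $a_i$. □

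**Proof of Theorem 5.2.** *Part (1).* Generalized medians are monotone, so they form convex languages. Conversely, let $\Gamma$ be convex and apply Lemma A.2 to the indicator function of $[t,\infty)$. For every $t$,

$$f(a_1,\dots,a_k)\ge t\iff\{i:a_i\ge t\}\in W\iff\max_{I\in W}\min_{i\in I}a_i\ge t.$$

Thus $f$ is a generalized median.

*Part (2).* If all policies are maxima, every expression is a maximum of variables and constants. Then $p(c,d)=p(e,e)$, where $e$ is the largest value given to a variable that occurs in this maximum. If none occurs, $p$ is constant. So $\Gamma$ is extremal, and the same holds for minima.

Conversely, let $\Gamma$ be extremal. By part (1), its policies are generalized medians. Suppose one of them is not a maximum. Its family $W$ then has a minimal set $I$ with $|I|\ge2$. Put $y$ in one position of $I$, put $z$ in its other positions, and put $0$ elsewhere. This defines $\min(y,z)$ on $\{0,1,2\}$. Dually, a policy that is not a minimum defines $\max(y,z)$ on $\{0,1,2\}$.

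If both kinds occur, some expression $p$ equals $\max(y,\min(z,1))$ on these values. But then $p(0,0)=0$, $p(0,2)=1$ and $p(2,2)=2$, contradicting extremality. □

### A.3 Associativity

We use the following structure theorem. See [6, Theorem 2.1], which credits Kimura, McLean, Kepka and Länger.

> A binary selection operator is associative iff its domain can be partitioned into linearly ordered classes so that the operator returns the argument from the higher class when the classes differ, and acts on each single class as either the first or the second projection.

**Proof of Theorem 5.3.** *Associative implies extremal.* After eliminating $\pi$, an expression $p(y,z)$ is a word in $y$, $z$ and constants. Its value is that of the *winning letter*: the first or last letter in the highest class present, according to the projection used on that class. Let $w=p(c,d)$.

Suppose $w=c$, and change the value of $z$ to $c$. The highest class is unchanged, and the winner is either the old winner or an occurrence of $z$. Hence $p(c,c)=w$. The case $w=d$ is symmetric.

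Suppose $w\notin\{c,d\}$. Then the winner is a constant. Choose $e\in\{c,d\}$ whose class is no higher than that of the other. Setting both variables to $e$ raises the class of no letter, so the winner is unchanged. Hence $p(e,e)=w$.

*Extremal implies associative.* As in [6], write $a\succeq b$ if $a\in\{a*b,\ b*a\}$. This relation is total.

Suppose that $a\succeq b\succeq e$ but $a\not\succeq e$. The three values are then distinct, and $a*e=e*a=e$. Choose $\circ$ and $\circ'$, each equal to $*$ or to $*$ with its arguments exchanged, so that $a\circ b=a$ and $b\circ' e=b$. The expression $s(y,z)=y\circ(z\circ' e)$ satisfies

$$s(a,a)=e,\qquad s(a,b)=a,\qquad s(b,b)=b.$$

This contradicts extremality. So $\succeq$ is transitive, and it partitions $D$ into linearly ordered classes. Between different classes, $*$ returns the higher argument.

On two distinct values in the same class, $*$ is either the first or the second projection. If one class contains pairs of both kinds, it contains two such pairs with a common element. Say $*$ is the first projection on $\{a,b\}$ and the second on $\{a,e\}$. Then $s(y,z)=z*(a*y)$ satisfies

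$$s(b,b)=b,\qquad s(b,e)=a,\qquad s(e,e)=e,$$

again contradicting extremality. Each class therefore uses a single projection, and $*$ is associative by the structure theorem. The complexity claims follow from Theorem 2.6. □
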